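# A Dichotomy for Asynchronous Policy Iteration and Q-Learning in Discounted Dynamic Programming

Claude

*Autonomous unpublished manuscript*

We study asynchronous policy iteration for Q-factors in finite discounted Markovian decision problems. Between two policy improvements at a state, such a method uses a substitute for the minimal Q-factor. Modified policy iteration uses the Q-factor of the current control, and may oscillate. The enhanced method of Bertsekas and Yu truncates that Q-factor at a stopping cost, and always converges. We determine all monotone nonexpansive substitutes that guarantee convergence. The answer depends only on the sign of the error that the substitute makes after the Q-factors have risen. If the Q-factors may be updated at arbitrary rates, convergence holds for every problem if and only if this error is never positive, and we give an exact criterion for each discount factor. If they are updated at steady rates, as in synchronous evaluation or sampling under a fixed exploratory policy, convergence holds for every problem if and only if the error is never positive or never negative. In the latter setting both methods therefore converge, including their single-sample versions. Yet every proper convex combination of the two can be made to cycle, no matter how the Q-factors are updated.

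*Key words:* Markov decision processes; policy iteration; Q-learning; asynchronous computation; optimal stopping; stochastic approximation

*MSC subject classification:* Primary: 90C40, 90C39; secondary: 68W15, 62L20

## 1. Introduction.

Our setting is a Markovian decision problem (MDP) with states $1,\dots,n$, finite control sets $U(i)$, transition probabilities $p_{ij}(u)$, transition costs $g(i,u,j)$, and discount factor $\alpha\in(0,1)$. For a vector $V$ of state costs and a vector $Q$ of Q-factors, let

$$(HV)(i,u)=\sum_{j=1}^n p_{ij}(u)\big(g(i,u,j)+\alpha V(j)\big),\qquad (MQ)(j)=\min_{v\in U(j)}Q(j,v).$$

The vector $Q^*$ of optimal Q-factors is the unique fixed point of $HM$, and $J^*=MQ^*$ is the optimal cost vector.

Value iteration and Q-learning (Watkins [15]) move the components of $Q$ toward those of $HV$, with $V=MQ$. Modified policy iteration (PI) minimizes at a state $j$ only occasionally. It stores a minimizing control $\mu(j)$, and until the next minimization it uses

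$$V(j)=Q(j,\mu(j)). \tag{1.1}$$

Williams and Baird [16] showed that asynchronous methods of this type can oscillate forever. Bertsekas and Yu [5] removed the difficulty by also storing the minimal value $J(j)$ and using

$$V(j)=\min\{J(j),\,Q(j,\mu(j))\}. \tag{1.2}$$

Policy evaluation then becomes an optimal stopping problem, and convergence holds for any order of updates and any starting point. The idea has been carried to other models by Bertsekas and Yu [4] and Yu and Bertsekas [17, 18]; see also Bertsekas [2, Section 2.6]. The truncation slows the algorithm when the iterates approach $Q^*$ from below [5, Section 5]. For this reason, [4] proposes an interpolation in which (1.1) receives a weight that tends to zero.

These works show that particular formulas are sufficient. We ask which formulas are possible. Is the stopping problem forced by the requirement of convergence? Can one safely move a fixed part of the way from (1.2) back to (1.1)?

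We answer these questions for all monotone nonexpansive functions of the stored and current Q-factors of a state. Consider a state none of whose Q-factors is below its stored value. We call a formula a *lower rule* if in this situation it never exceeds the current minimum, an *upper rule* if it never falls below that minimum, and a *mixed rule* if it is neither. Thus (1.2) is a lower rule and (1.1) is an upper rule. With arbitrary times of policy improvement at each state, we prove the following.

1. If the Q-factors are updated at arbitrary rates, the rules that converge for every MDP are exactly the lower rules.
2. If the Q-factors are updated at steady, possibly unequal, rates, the rules that converge for every MDP are exactly the lower rules and the upper rules.
3. For each mixed rule there is an MDP on which the improvement times alone can cause oscillation, however the Q-factors are updated.

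The second and third statements are the main contribution. They show that a partial safeguard can be worse than none. Every constant interpolation strictly between (1.1) and (1.2) is mixed, and so is (1.2) with the stopping cost raised by any positive constant. These rules fail in circumstances where both (1.1) and (1.2) converge.

Some parts of this picture have close precedents. The convergence of lower rules is in substance the standard sup-norm argument of Bertsekas [1] and Tsitsiklis [13]. Lan et al. [10] formulate that argument for general nonexpansive functions of several Q-tables, and Hendawy et al. [9] apply it to a combination of a stored and a current table. Their condition is sufficient only, and it excludes (1.1) and all mixed rules. Our criterion for a fixed $\alpha$ is analogous to the theorem of Chazan and Miranker [6] on linear iterations, and the example behind it follows the idea of the cycles in [16]. We know of no earlier classification of evaluation rules.

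Our results also cover the single-sample version of (1.1), for which Bertsekas and Yu [5, Section 3] report that neither a convergence theorem nor a counterexample was available. That algorithm differs from Monte Carlo optimistic PI, where the policy is always greedy and the targets are multistage costs; see Tsitsiklis [14], Oliviers and Vinnicombe [11], and Chen [7].

We define the rules and state the results in §2. We treat arbitrary rates in §3, upper rules in §4, and mixed rules in §5. In §6 we use the classification to find the largest safe stopping cost.

## 2. Evaluation rules and the main results.

Throughout, $\|\cdot\|$ is the sup-norm, $\min x$ is the smallest component of $x$, and $a^+=\max\{a,0\}$. Inequalities, the maximum $x\vee z$, the minimum $x\wedge z$, and the addition of a scalar to a vector are componentwise.

### 2.1. Evaluation rules.

A *policy improvement* at state $j$ ranks the $d=|U(j)|$ controls by their current Q-factors, with ties broken arbitrarily. It stores the ranking and the vector $z$ of ranked Q-factors, $z_1\le\dots\le z_d$. These form the *record* of $j$, and the first control in the ranking is $\mu(j)$. At a later time, let $x$ list the current Q-factors of $j$ in the stored order. In the notation of §1, $z_1=J(j)$ and $x_1=Q(j,\mu(j))$. An implementation need only compute the part of the record that it uses.

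**Definition 2.1.** An *evaluation rule* is a real function $\phi(z,x)$, defined for all $d\ge1$, all nondecreasing $z\in\Re^d$, and all $x\in\Re^d$, such that:

(a) $\phi(z,z)=z_1$;

(b) $\phi(z,x)\le\phi(z,x')$ whenever $x\le x'$;

(c) $|\phi(z,x)-\phi(z',x')|\le\max\{\|z-z'\|,\|x-x'\|\}$.

The rule is *lower* if $\phi(z,x)\le\min x$ whenever $x\ge z$. It is *upper* if $\phi(z,x)\ge\min x$ whenever $x\ge z$. It is *mixed* if it is neither lower nor upper.

Property (a) says that the rule is exact just after an improvement. Property (c) is the counterpart of [5, Proposition 2.1]. Here are some examples, in which $\nu$ is a fixed distribution over ranks, $0<\lambda<1$, and $c>0$.

| Method | $\phi(z,x)$ | Type |
|---|---|---|
| Q-learning | $\min x$ | lower and upper |
| Hendawy et al. [9], in cost form | $\min(z\vee x)$ | lower and upper |
| Frozen targets | $z_1$ | lower |
| Enhanced PI [5] | $\sum_u\nu_u\min\{z_1,x_u\}$ | lower |
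| Modified PI | $x_1$ | upper |
| Interpolation | $(1-\lambda)\min\{z_1,x_1\}+\lambda x_1$ | mixed |
| Raised stopping cost | $\min\{z_1+c,x_1\}$ | mixed |

To see that the last two are mixed, take $z=(0,0)$, first with $x=(K,0)$ and then with $x=(K,K)$, for large $K$.

**Lemma 2.1.** *Every evaluation rule satisfies*

$$\phi(z,x')-\phi(z,x)\le\max_u\,(x'_u-x_u)^+, \tag{2.1}$$

$$\min(z\wedge x)\le\phi(z,x)\le\max\{z_1,x_1\}. \tag{2.2}$$

*An upper rule satisfies $\phi(z,x)\ge\min x$ for all $z$ and $x$.*

**Proof.** If $\delta$ is the right-hand side of (2.1), then $\phi(z,x')\le\phi(z,x+\delta)\le\phi(z,x)+\delta$.

For (2.2), let $C$ be the largest component of $z\vee x$, and let $K=C-\min(z\wedge x)$. The nondecreasing vectors

$$y=(C,\dots,C),\qquad y'=(\max\{z_1,x_1\},C,\dots,C)-K$$

are each within distance $K$ of both $z$ and $x$. Properties (a) and (c) give $y_1-K\le\phi(z,x)\le y'_1+K$, which is (2.2).

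For an upper rule, choose $K\ge0$ with $x+K\ge z$. Then $\phi(z,x)\ge\phi(z,x+K)-K\ge\min x$. □

### 2.2. The algorithm.

The initial vector $Q_0$ and the initial records are arbitrary. We write $\ell=(i,u)$ for a state-control pair.

> **Iteration $k$ of Asynchronous PI with Rule $\phi$:**
>
> (1) Perform a policy improvement, using $Q_k$, at each state of a possibly empty set $S_k$. Denote the resulting policy by $\mu_k$.
>
> (2) Let $V_k(j)=\phi(z,x)$, where $z$ is the stored vector of $j$ and $x$ lists $Q_k(j,\cdot)$ in the stored order.
>
> (3) With stepsizes $\gamma_{\ell,k}\in[0,1]$, set
> $$Q_{k+1}(\ell)=(1-\gamma_{\ell,k})Q_k(\ell)+\gamma_{\ell,k}\big((HV_k)(\ell)+w_{\ell,k}\big).$$

A pair that is not updated has $\gamma_{\ell,k}=w_{\ell,k}=0$. In the *exact version*, all $w_{\ell,k}$ are zero. In the *sampled version*,

$$(HV_k)(\ell)+w_{\ell,k}=g(i,u,j)+\alpha V_k(j),$$

where $j$ has distribution $p_{i\cdot}(u)$ conditionally on the history, including the stepsizes of iteration $k$. All choices may depend on the past. The following conditions are understood to hold with probability 1 (w.p.1).

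**Condition 2.1.** *For every $\ell$, $\sum_k\gamma_{\ell,k}=\infty$. In the sampled version, also $\sum_k\gamma_{\ell,k}^2<\infty$.*

**Condition 2.2.** *Every state belongs to infinitely many of the sets $S_k$.*

**Condition 2.3 (steady rates).** *There are positive numbers $c_\ell$ such that $\sum_k(\gamma_{\ell,k}/c_\ell-\gamma_{\ell',k}/c_{\ell'})$ converges for all $\ell,\ell'$.*

Condition 2.3 does not restrict the improvement times. It holds whenever all pairs are updated together with a common stepsize, for instance 1.

It also holds in the usual setting of Q-learning. Suppose that one pair is updated per iteration, and that these pairs form an irreducible Markov chain on the set of all pairs, with stationary distribution $\pi$. W.p.1, the number of visits to $\ell$ by time $k$ is $N_k(\ell)=\pi_\ell k+O(k^\beta)$ for every $\beta>1/2$. Let $1/2<\theta\le1$. For the stepsize $(k+1)^{-\theta}$, summation by parts shows that $\sum_k(\gamma_{\ell,k}-c_\ell(k+1)^{-\theta})$ converges with $c_\ell=\pi_\ell$. For the stepsize $N_k(\ell)^{-\theta}$, comparison with an integral gives the same conclusion with $c_\ell=\pi_\ell^{1-\theta}$.

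The next lemma lets us treat the two versions together. We write $h_k=HV_k$.

**Lemma 2.2.** *Under Condition 2.1, the vectors $Q_k$, $V_k$, $h_k$, and the stored vectors are bounded. W.p.1, there is a sequence $\{X_k\}$ with $X_k-Q_k\to0$ and*

$$X_{k+1}(\ell)=(1-\gamma_{\ell,k})X_k(\ell)+\gamma_{\ell,k}h_k(\ell), \tag{2.3}$$

*and for every $\ell$,*

$$\liminf_k h_k(\ell)\le\liminf_k Q_k(\ell)\le\limsup_k Q_k(\ell)\le\limsup_k h_k(\ell). \tag{2.4}$$

**Proof.** Let $C\ge\max|g|/(1-\alpha)$ bound the initial data. By (2.2) and induction, all the vectors named have norm at most $C$, and $|w_{\ell,k}|\le2C$.

Define $W_0=0$ and $W_{k+1}(\ell)=(1-\gamma_{\ell,k})W_k(\ell)+\gamma_{\ell,k}w_{\ell,k}$. In the exact version, $W_k=0$. For the sampled version we use a standard fact: such a recursion tends to zero w.p.1 if the noise is bounded with zero conditional mean, and the stepsizes are chosen before the noise and have infinite sum and finite sum of squares (Bertsekas and Tsitsiklis [3, Proposition 4.1 and Example 4.3]).

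Now $X_k=Q_k-W_k$ satisfies (2.3). For $m>k$, $X_m(\ell)$ is a convex combination of $X_k(\ell)$ and $h_k(\ell),\dots,h_{m-1}(\ell)$. The weight of $X_k(\ell)$ tends to zero as $m\to\infty$, and (2.4) follows. □

### 2.3. The classification.

**Proposition 2.1.** *Fix an evaluation rule $\phi$ and $\alpha\in(0,1)$. The following are equivalent.*

(a) *For every MDP with discount factor $\alpha$ and every implementation satisfying Conditions 2.1 and 2.2, $Q_k\to Q^*$ w.p.1.*

(b) *Whenever $x\ge z$ and $x\ne z$,*

$$\phi(z,x)-\min x<\frac{1-\alpha}{\alpha}\,\|x-z\|. \tag{2.5}$$

*In particular, (a) holds for all $\alpha$ if and only if $\phi$ is a lower rule.*

For the interpolation rule, the left-hand side of (2.5) is at most $\lambda\|x-z\|$, with equality at $z=(0,0)$, $x=(1,0)$. The criterion is therefore $\alpha<1/(1+\lambda)$. For modified PI it is $\alpha<1/2$, and the failure of that method at larger discount factors goes back to [16].

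**Proposition 2.2.** *Let $\phi$ be an evaluation rule.*

(a) *If $\phi$ is lower or upper, then $Q_k\to Q^*$ w.p.1 for every MDP and every implementation satisfying Conditions 2.1–2.3.*

(b) *If $\phi$ is mixed, then for every $\alpha$ sufficiently close to 1 there are an MDP with discount factor $\alpha$ and initial records with the following property. For either version, any $Q_0$, and any method of choosing stepsizes that ensures Condition 2.1, the sets $S_k$ can be chosen so that, w.p.1, Condition 2.2 holds, $\{Q_k\}$ has no limit, and $\mu_k$ is nonoptimal infinitely often.*

## 3. Convergence under arbitrary update rates.

We prove Proposition 2.1, beginning with the sufficiency of (2.5).

**Proof that (b) implies (a).** Fix a sample path on which Condition 2.2 and the conclusions of Lemma 2.2 hold, and let

$$a=\limsup_k\max_\ell\,(Q_k(\ell)-Q^*(\ell))^+,\qquad b=\limsup_k\max_\ell\,(Q^*(\ell)-Q_k(\ell))^+.$$

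Let $v$ be a limit point of $\{V_k(j)\}$. Along a subsequence, the ranking at $j$ is constant, and the stored and current vectors converge to some $z$ and $x$ with $v=\phi(z,x)$. Let $q$ list $Q^*(j,\cdot)$ in that ranking. The time of the last improvement at $j$ tends to infinity, so both $z$ and $x$ lie between $q-b$ and $q+a$.

By (2.2), $v\ge J^*(j)-b$. Hence (2.4) gives $b\le\alpha b$, and $b=0$.

Suppose that $a>0$, and put $\bar x=z\vee x$. Then $\min\bar x\le J^*(j)+a$ and $\|\bar x-z\|\le a$. By monotonicity and (2.5), or by Definition 2.1(a) if $\bar x=z$,

$$v\le\phi(z,\bar x)<J^*(j)+a+\frac{1-\alpha}{\alpha}\,a=J^*(j)+\frac a\alpha.$$

Taking $v=\limsup_kV_k(j)$ for each $j$, we obtain $\limsup_kh_k(\ell)<Q^*(\ell)+a$ for every $\ell$. By (2.4), this contradicts the definition of $a$. □

**Proof that (a) implies (b).** Suppose that (2.5) fails at $(z,x)$. Put

$$D=\|x-z\|>0,\qquad m=\min x,\qquad e=\phi(z,x)-m,$$

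so that $\alpha(D+e)\ge D$. Consider three states arranged in a cycle. At each state, control $u\in\{1,\dots,d\}$ leads to the next state at cost $g_u$. Choose $g_u$ so that the interval

$$I_u=[\,g_u+\alpha(m-D),\ g_u+\alpha(m+e)\,]$$

has the same midpoint as $[x_u-D,x_u]$. Then $I_u$ contains $[x_u-D,x_u]$, which contains $z_u$.

Call a state *low* if its Q-factors are $x-D$ and its record was made at these values. Its $V$-value is then $m-D$. Call it *high* if its Q-factors are $x$ and its record is $z$ with the ranking $1,\dots,d$. Its $V$-value is then $m+e$.

A low state with a high successor can be made high. The targets of its Q-factors are the right endpoints of the intervals $I_u$. With suitable stepsizes in $[0,1]$ we can thus move the Q-factors to $z$, perform an improvement, and move them on to $x$. A high state with a low successor can be made low. Its targets are the left endpoints, so we can move the Q-factors to $x-D$ and perform an improvement.

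Start from (high, low, low). Make state 3 high and then make state 1 low. The result is (low, low, high), a rotation of the starting configuration. Repeating this gives a periodic run in which every state is improved and every Q-factor varies by $D$. Conditions 2.1 and 2.2 hold for the exact version, and $Q_k$ does not converge. □

If $\alpha(D+e)>D$, the example also applies to the sampled version. The transitions are deterministic, so there is no noise, and the finitely many stepsizes used are now less than 1. Replace the $r$th update, with stepsize $\gamma$, by $r^2$ updates with stepsize $1-(1-\gamma)^{1/r^2}$. The effect on $Q$ is the same, and the squared stepsizes have finite sum.

## 4. Convergence of upper rules under steady rates.

For lower rules, Proposition 2.2(a) follows from Proposition 2.1. In this section $\phi$ is an upper rule. We fix a sample path on which Conditions 2.1–2.3 and the conclusions of Lemma 2.2 hold. Instead of estimating the distance to $Q^*$, we estimate how far the Q-factors can rise. For $k\le m$, let

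$$\Delta(k,m)=\max_\ell\,(Q_m(\ell)-Q_k(\ell))^+.$$

The symbol $o(1)$ denotes a term that tends to zero as $k\to\infty$, uniformly in all later times involved.

**Lemma 4.1.** *If state $j$ has no improvement in $(k,m]$, then $V_m(j)-V_k(j)\le\Delta(k,m)$. Otherwise, with $\tau$ the time of its last improvement in $(k,m]$,*

$$V_m(j)-V_k(j)\le\Delta(k,\tau)+\Delta(\tau,m).$$

**Proof.** The first statement is (2.1). In the second case it gives $V_m(j)\le V_\tau(j)+\Delta(\tau,m)$. Moreover,

$$V_\tau(j)=(MQ_\tau)(j)\le(MQ_k)(j)+\Delta(k,\tau)\le V_k(j)+\Delta(k,\tau),$$

where the last step uses the final assertion of Lemma 2.1. □

The two terms in Lemma 4.1 can double the size of a rise. They refer to disjoint time intervals, however, so they cannot increase its speed. This yields a one-sided bound on the residual. Such bounds are also the starting point of the analyses of synchronous methods by Rothblum [12] and Tsitsiklis [14].

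**Lemma 4.2.** *For every $\ell$, $\limsup_k\,(h_k(\ell)-X_k(\ell))\le0$.*

**Proof.** Let $\Gamma_{\ell,k}=\sum_{r<k}\gamma_{\ell,r}$, and let $t_k=\Gamma_{\ell_0,k}/c_{\ell_0}$ for some fixed pair $\ell_0$. By Condition 2.3,

$$\Gamma_{\ell,m}-\Gamma_{\ell,k}=c_\ell(t_m-t_k)+o(1). \tag{4.1}$$

Define the finite number

$$\rho=\max_\ell\ c_\ell\limsup_k\,(h_k(\ell)-X_k(\ell))^+,$$

and take $\rho'>\rho$. For large $k$, (2.3) gives $X_{k+1}(\ell)-X_k(\ell)\le\gamma_{\ell,k}\rho'/c_\ell$. Summing, and using (4.1) and $X_k-Q_k\to0$, we obtain

$$\Delta(k,m)\le\rho'(t_m-t_k)+o(1).$$

By Lemma 4.1, the same bound holds for $V_m(j)-V_k(j)$. Hence $h_m(\ell)-h_k(\ell)\le\alpha\rho'(t_m-t_k)+o(1)$.

Fix $\ell$ and $\epsilon>0$, put $\beta=\alpha\rho'/c_\ell$, and drop $\ell$ from the notation. By (4.1), there is $K$ such that

$$h_m-h_k\le\beta(\Gamma_m-\Gamma_k)+\epsilon,\qquad m\ge k\ge K. \tag{4.2}$$

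By (2.3), $X_m=P_mX_K+\sum_{k=K}^{m-1}\omega_{k,m}h_k$, where the weights

$$P_m=\prod_{K\le r<m}(1-\gamma_r),\qquad \omega_{k,m}=\gamma_k\prod_{k<r<m}(1-\gamma_r)$$

sum to 1, and $P_m\to0$. The quantity $A_m=\sum_{k=K}^{m-1}\omega_{k,m}(\Gamma_m-\Gamma_k)$ satisfies

$$A_K=0,\qquad A_{m+1}=(1-\gamma_m)A_m+\gamma_m(1-P_{m+1}),$$

so $A_m\le1$. Averaging (4.2) with the weights $\omega_{k,m}$ gives

$$h_m-X_m\le P_m(h_m-X_K)+\beta+\epsilon.$$

Since $\ell$ and $\epsilon$ are arbitrary, $\rho\le\alpha\rho'$. Letting $\rho'\downarrow\rho$ shows that $\rho=0$. □

Lemma 4.2 still permits a slow rise over a long interval, and the intervals between improvements may be arbitrarily long. We exclude such a rise by induction on the number of states that are improved during it.

**Lemma 4.3.** *We have $\lim_{k\to\infty}\sup_{m\ge k}\Delta(k,m)=0$.*

**Proof.** Let $N(k,m)$ be the number of distinct states improved in $(k,m]$. Put $R_{-1}=0$, and define the finite numbers

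$$R_s=\limsup_k\ \sup\{\Delta(k,m)\mid m\ge k,\ N(k,m)\le s\},\qquad s=0,\dots,n.$$

Suppose that $N(k,m)\le s$, and apply Lemma 4.1 to an interval $(k,r]$ with $r\le m$. In its second case, state $j$ is improved at $\tau$ but not in $(\tau,r]$, so $N(\tau,r)\le s-1$. In both cases, therefore,

$$V_r(j)-V_k(j)\le R_s+R_{s-1}+o(1).$$

Together with Lemma 4.2, this gives

$$h_r(\ell)\le X_k(\ell)+\alpha(R_s+R_{s-1})+o(1),\qquad k\le r\le m.$$

Since $X_m(\ell)$ is a convex combination of $X_k(\ell)$ and these numbers, $\Delta(k,m)\le\alpha(R_s+R_{s-1})+o(1)$. Thus $(1-\alpha)R_s\le\alpha R_{s-1}$, and by induction $R_n=0$. As $N(k,m)\le n$ always, the lemma follows. □

**Proof of Proposition 2.2(a).** By Lemma 4.3, $\limsup_kQ_k(\ell)\le\liminf_kQ_k(\ell)$ for every $\ell$, so $Q_k$ has a limit $\bar Q$. By Condition 2.2, at each state $j$ we have $\|x-z\|\to0$ and $z_1\to(M\bar Q)(j)$. Definition 2.1(a) and (c) then give $V_k\to M\bar Q$. By (2.4), $\bar Q=HM\bar Q$, so $\bar Q=Q^*$. □

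In [5, Equations (3.1)–(3.2)], an improvement takes effect one iteration later than here. In the sampled version $Q_k-Q_{k-1}\to0$, so that convention only adds a term $o(1)$ in Lemma 4.1, and the rest of the proof is unchanged. Single-sample modified PI therefore converges under steady rates, while by §3 it can fail under Conditions 2.1 and 2.2 alone for every $\alpha>1/2$.

## 5. Oscillation of mixed rules.

We now prove Proposition 2.2(b). A positive error lets a state report a rise that is larger than the rise of its Q-factors. A negative error lets it withhold part of a slow rise and release it at the next improvement. We combine the two effects to produce a periodic sequence that rises faster, over every time span shorter than its period, than the sequences from which it was made. We then construct an MDP that feeds this sequence back.

### 5.1. Periodic patterns.

Since $\phi$ is mixed, there are vectors $z\le x$ and $z'\le x'$, possibly of different dimensions, with

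$$e:=\phi(z,x)-\min x>0,\qquad \phi(z',x')<\min x'.$$

By continuity, we may lower components of $z$ and $z'$ slightly so that both are strictly increasing. Let $q$ be the largest component of $x'$, and let $\mathbf 1$ be the vector of ones. By (2.1), $\phi(z',q\mathbf 1)\le\phi(z',x')+q-\min x'$, so

$$f:=q-\phi(z',q\mathbf 1)>0.$$

Let $B>0$ be at least $\|x-z\|$ and $q-z'_1$. For integers $N\ge1$ and $T\ge N+2$, to be chosen below, put $L=T-N$, $\epsilon=B/N$, and

$$s(0)=0,\qquad s(t)=B+\epsilon t\quad(t\ge1).$$

We define $T$ *patterns*, indexed by $a=0,\dots,T-1$. Each has a $T$-periodic sequence of vectors $\xi_a(t)$, a $T$-periodic set of *active* times, and a stored vector $\bar z_a$.

For $a\ge1$, the active times are $0,\dots,a$, the stored vector is $\bar z_a=z$, and

$$\xi_a(t)=\begin{cases}x+s(t)-s(a)&\text{if }0\le t<a,\\ z&\text{if }t=a,\\ x&\text{if }a<t<T.\end{cases}$$

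For $a=0$, the active times are $1,\dots,L$, the stored vector is $\bar z_0=z'$, and

$$\xi_0(t)=\begin{cases}(q+s(t))\mathbf 1&\text{if }0\le t<L,\\ z'&\text{if }t=L,\\ q\mathbf 1&\text{if }L<t<T.\end{cases}$$

In every pattern,

$$\xi_a(t)=\bar z_a\quad\text{whenever $t$ is active and $t+1$ is not.} \tag{5.1}$$

The *output* of pattern $a$ is $y_a(t)=\min\xi_a(t)$ at active times, and $y_a(t)=\phi(\bar z_a,\xi_a(t))$ at other times.

**Lemma 5.1.** *Every component $\xi_{a,u}$ of every pattern satisfies $\xi_{a,u}(t+r)-\xi_{a,u}(t)\le s(r)$ for all integers $t$ and $r\ge0$.*

**Proof.** It suffices to find a $T$-periodic sequence $\zeta$ with

$$\zeta(t+1)-\zeta(t)\le\epsilon,\qquad \zeta(t)-B\le\xi_{a,u}(t)\le\zeta(t),\qquad\forall\,t.$$

For $a\ge1$, take $\zeta(t)=x_u-\epsilon(a-t)^+$ for $0\le t<T$, and use $x_u-B\le z_u\le x_u$. For $a=0$, take $\zeta(t)=q+B+\epsilon t$ for $-N\le t<L$. Here $\zeta(-N)=q$ and $\xi_{0,u}(-N)=z'_u\in[q-B,q]$. The remaining inequalities follow directly from the definitions. □

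**Lemma 5.2.** *There are $N$, $T$, and positive probabilities $\pi_0,\dots,\pi_{T-1}$ summing to 1 such that $Y=\sum_a\pi_ay_a$ satisfies*

$$Y(t)-Y(0)>s(t),\qquad 1\le t<T.$$

**Proof.** For $1\le t<T$, let $E_a(t)=y_a(t)-y_a(0)-s(t)$.

For $a\ge1$ we have $y_a(0)=\min x-s(a)$. Therefore

$$E_a(t)=0\ \ (t<a),\qquad E_a(a)=z_1-\min x\ge-B,\qquad E_a(t)=e-\epsilon(t-a)\ \ (t>a).$$

For $a=0$ we have $y_0(0)=q-f$. Also $y_0(t)\ge z'_1\ge q-B$ for all $t$, by (2.2). Therefore

$$E_0(t)=f\ \ (t<L),\qquad E_0(t)\ge-B-s(T)\ \ (t\ge L).$$

Choose $\kappa>1$ with $e/(\kappa-1)>B$. Then choose $N$ so large that

$$\delta:=\sum_{r=1}^\infty\kappa^{-r}(e-\epsilon r)-B>0.$$

We have $\sum_{a=1}^{T-1}\kappa^aE_a(t)\ge D(t)$, where

$$D(t)=\kappa^t\Big(\sum_{r=1}^{t-1}\kappa^{-r}(e-\epsilon r)-B\Big).$$

The function $D$ does not depend on $T$, and $\kappa^{-t}D(t)\to\delta$. In particular it is bounded below, so there is $K>0$ with $Kf+D(t)>0$ for all $t\ge1$. Since $D$ grows exponentially and $s$ grows linearly, we can finally choose $T$ so large that

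$$D(t)>K(B+s(T)),\qquad T-N\le t<T.$$

Then $KE_0(t)+\sum_{a\ge1}\kappa^aE_a(t)>0$ for $1\le t<T$. Take $\pi$ proportional to $(K,\kappa,\dots,\kappa^{T-1})$. □

### 5.2. Construction of the MDP.

By Lemma 5.2, every $\alpha$ sufficiently close to 1 satisfies

$$\alpha^2\big(Y(r)-Y(0)\big)\ge s(r),\qquad 0\le r<T. \tag{5.2}$$

Fix such an $\alpha$. Let $\theta$ and $\tau$ range over the integers modulo $T$. The MDP has *main states* $(a,\theta)$ and *relay states* $(a,u,\theta)$, where $u$ indexes the components of $\xi_a$.

(a) At the main state $(a,\theta)$, control $u$ has zero cost and leads to $(a,u,\theta)$.

(b) At the relay state $(a,u,\theta)$, control $\tau$ has cost $\xi_{a,u}(\tau)/\alpha-\alpha Y(0)$ and leads to $(b,\theta-\tau)$ with probability $\pi_b$.

For each integer $t$, define

$$\bar V_t(a,\theta)=y_a(t+\theta),\qquad \bar V_t(a,u,\theta)=\xi_{a,u}(t+\theta)/\alpha,\qquad \bar Q_t=H\bar V_t.$$

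Let $A_t$ consist of all relay states and of the main states $(a,\theta)$ for which $t+\theta$ is active in pattern $a$. For a main state $j=(a,\theta)$, write $\bar z(j)=\bar z_a$.

**Lemma 5.3.** *We have*

$$\bar V_t(j)=\begin{cases}(M\bar Q_t)(j)&\text{if }j\in A_t,\\ \phi\big(\bar z(j),\bar Q_t(j,\cdot)\big)&\text{if }j\notin A_t,\end{cases}$$

*and $\bar Q_t(j,\cdot)=\bar z(j)$ for $j\in A_t\setminus A_{t+1}$.*

**Proof.** At a main state $j=(a,\theta)$ we have $\bar Q_t(j,\cdot)=\xi_a(t+\theta)$. The assertions then follow from the definition of $y_a$ and from (5.1).

At a relay state $j=(a,u,\theta)$, consider a control $\tau$, and let $r\in\{0,\dots,T-1\}$ be congruent to $t+\theta-\tau$. By (5.2) and Lemma 5.1,

$$\alpha\bar Q_t(j,\tau)=\xi_{a,u}(\tau)+\alpha^2\big(Y(r)-Y(0)\big)\ge\xi_{a,u}(\tau)+s(r)\ge\xi_{a,u}(t+\theta)=\alpha\bar V_t(j).$$

Equality holds when $r=0$. □

### 5.3. The improvement schedule.

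**Proof of Proposition 2.2(b).** Choose $\eta>0$ so that $2\eta$ is smaller than $e$ and than every gap between consecutive components of $z$ or of $z'$. Select an optimal policy of the MDP above, and add $(1-\alpha)\eta/2$ to the cost of every state-control pair that it does not use. This policy becomes the only optimal one. We keep $\bar Q_t$ and $\bar V_t$ as they were, so the mapping $H$ of the modified MDP satisfies

$$\|H\bar V_t-\bar Q_t\|\le(1-\alpha)\eta/2.$$

Divide the iterations into phases $t=0,1,\dots$. In phase $t$ use $S_k=A_t$. The last iteration of the phase is the first one in it for which $\|Q_k-\bar Q_t\|\le\eta$.

We show by induction that, w.p.1, every phase is finite and has the following property.

(P) *Throughout phase $t$, each state $j\notin A_t$ has the ranking $1,2,\dots$ and a stored vector within $\eta$ of $\bar z(j)$.*

We choose the initial records so that (P) holds for $t=0$. Suppose that it holds for phase $t$. During this phase, $V_k(j)=(MQ_k)(j)$ for $j\in A_t$. Lemma 5.3 and Definition 2.1(c) thus give $\|V_k-\bar V_t\|\le\max\{\eta,\|Q_k-\bar Q_t\|\}$, and hence

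$$\|h_k-\bar Q_t\|\le\alpha\max\{\eta,\|Q_k-\bar Q_t\|\}+(1-\alpha)\eta/2. \tag{5.3}$$

If the phase never ended, $E=\limsup_k\|Q_k-\bar Q_t\|$ would be finite and at least $\eta$. Lemma 2.2 does not require Condition 2.2, so (2.4) and (5.3) would give $E\le\alpha E+(1-\alpha)\eta/2$. This means $E\le\eta/2$, a contradiction.

At the last iteration of the phase, each $j\in A_t\setminus A_{t+1}$ is improved with Q-factors within $\eta$ of $\bar z(j)$, by Lemma 5.3. By the choice of $\eta$, these Q-factors are strictly increasing. The other states outside $A_{t+1}$ have kept their records. Thus (P) holds for phase $t+1$.

Every state belongs to some $A_t$ in each period, so Condition 2.2 holds.

Finally, consider the main state $j=(1,0)$, which belongs to $A_t$ for $t\equiv0$ and $t\equiv1$ modulo $T$. At the end of a phase $t\equiv1$, its Q-factors are within $\eta$ of $z$, so control 1 is the unique minimizer. At the end of a phase $t\equiv0$, they are within $\eta$ of $x-s(1)$. By (2.2), $x_1\ge\phi(z,x)=\min x+e$, so at these times

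$$Q_k(j,1)-(MQ_k)(j)\ge e-2\eta>0.$$

It follows that $\{Q_k\}$ has no limit and that $\mu_k(j)$ changes infinitely often. Since the optimal policy is unique, $\mu_k$ is nonoptimal infinitely often. □

The oscillation does not depend on increasingly rare improvements. In the exact version with all stepsizes equal to 1, we have $Q_{k+1}=h_k$, and (5.3) shows that the phases have bounded length.

The proof also applies when different states use different rules. It needs a positive error only at the main states with $a\ge1$, and a negative error only at those with $a=0$. Under steady rates, a distributed system thus converges if every processor uses the stopping rule (1.2), and it converges if every processor uses (1.1), but it can oscillate if both rules are present.

## 6. The largest safe stopping cost.

The low overhead of (1.1) and (1.2) comes from reading only one current Q-factor. For such rules the classification takes a simple form.

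**Proposition 6.1.** *Suppose that an evaluation rule $\phi$ depends on $x$ only through $x_1$. Then it is a lower rule if and only if $\phi(z,x)\le z_2$ for all $z,x$ with $d\ge2$. If it also depends on $z$ only through $z_1$, the condition becomes $\phi(z,x)\le z_1$ for $d\ge2$.*

**Proof.** Let $\bar x=(\max\{x_1,z_1\},z_2,\dots,z_d)$. For a lower rule, $\phi(z,x)\le\phi(z,\bar x)\le\min\bar x\le z_2$.

Conversely, let $x\ge z$. By (2.2), $\phi(z,x)\le x_1$. If $d\ge2$, the stated condition gives $\phi(z,x)\le z_2\le x_u$ for all $u\ge2$. Hence $\phi(z,x)\le\min x$.

For the last assertion, note that $z_2$ may be replaced by $z_1$ without changing $\phi$. □

Among the rules based on $J(j)$ and $Q(j,\mu(j))$ that converge for every MDP under arbitrary rates, (1.2) is therefore pointwise the closest to modified PI at every state with a choice of controls. In this sense the stopping formulation of [5] is forced.

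If more may be stored, the closest such rule is

$$\phi(z,x)=\min\{z_2,x_1\}, \tag{6.1}$$

with $z_2=\infty$ when $d=1$. This is again a stopping rule, whose stopping cost is the second smallest Q-factor. It amounts to value iteration with outdated values for all controls but one, an idea related to the best-action updates of Grześ and Hoey [8]. Proposition 6.1 shows that no larger stopping cost is safe. The next proposition shows what the extra stored number gains.

**Proposition 6.2.** *Suppose that the optimal policy is unique, and let $\phi$ be given by (6.1).*

(a) *Under Conditions 2.1 and 2.2, w.p.1, $V_k=MQ_k$ for all large $k$. The updates thus eventually coincide with those of Q-learning, however rare the improvements are.*

(b) *Suppose instead that each iteration improves all states at $Q_k$ and then solves the stopping problem, so that $Q_{k+1}$ is the fixed point of $Q\mapsto HV$ with the records held fixed. Then for any $Q_0$, $Q_k=Q^*$ for all large $k$.*

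**Proof.** (a) By Propositions 2.1 and 6.1, $Q_k\to Q^*$. Eventually the first control of each record is the optimal one, and $x_1=\min x<z_2$.

(b) The fixed point exists and is unique by Definition 2.1(c). Since (6.1) is the smallest component of $(x_1,z_2,\dots,z_d)$,

$$\|Q_{k+1}-Q^*\|\le\alpha\max\{\|Q_k-Q^*\|,\|Q_{k+1}-Q^*\|\}.$$

Hence $\|Q_{k+1}-Q^*\|\le\alpha\|Q_k-Q^*\|$. Eventually the first control of each record is optimal and $z_2>J^*(j)$. For such records the fixed point is $Q^*$. □

With the rule (1.2), by contrast, the method of part (b) started at $Q_0=Q^*-c$, $c>0$, produces $Q_k=Q^*-\alpha^kc$ in every MDP, as direct substitution shows.

## 7. Conclusions.

We have characterized the evaluation rules that make asynchronous PI converge for all discounted problems. They form two families with different convergence mechanisms. Lower rules control the distance to $Q^*$ and need no assumption on the relative update rates. Upper rules control the speed at which the Q-factors can rise, and they converge when the rates are steady. Every other rule can be made to oscillate by the timing of the policy improvements alone.

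The classification concerns time-invariant rules with one stored vector per state, so it does not conflict with the vanishing interpolation weights of [4]. We have not determined the smallest discount factor at which a given mixed rule fails under steady rates; Proposition 2.1 gives a lower bound for it. Our analysis of upper rules is asymptotic and does not give a convergence rate.
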